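# A Randomized Algorithm with Competitive Ratio of Optimal Order for the L₁ Approximation of Concave Functions of Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function f : [0,1]^d → [0,1] is accessed through an oracle that returns its value and one supergradient. Given ε, we must enclose f between its tangent planes and its interpolant so that the volume between the two is at most ε. We compare the number of oracle calls with the least number that would suffice if f were known. For d = 2 we give a randomized algorithm whose enclosure is always valid and whose expected number of calls is within a factor O(log log(1/ε)) of this minimum, for every f. No algorithm achieves a factor of smaller order. For d ≥ 3, every algorithm loses a factor of order at least log(1/ε)/log log(1/ε) on some function. Only oracle calls are counted.

**Key words.** Approximation. Adaptive algorithm. Sandwich algorithm. Competitive analysis.

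## 1. Introduction

When the costs of a minimization problem depend linearly on d parameters, its optimal value is a concave function of them. Solving the problem once gives a value of this function and a supergradient. Guérin, Marcotte and Savard [9] met the case d = 1 in bicriterion traffic assignment, where each evaluation requires shortest path computations and the relevant error is an integral. A third criterion leads to d = 2.

In any dimension, the evaluations give an upper bound U, the minimum of the tangent planes, and a lower bound L, the concave interpolant. The evaluation points are called *knots*. The aim is to make ∫(U − L) small with few of them.

For d = 1, the optimal worst-case value of this integral is computed in [9]. The authors observe, following Sonnevend [15] and Novak [12], that adaption cannot improve that value, so they support their adaptive method by experiments. Its purpose is to save work on *easy* functions, and a worst-case bound cannot express this. We therefore ask how close an algorithm can come, on each individual function, to the best knots for that function.

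Most earlier bounds concern the worst case. See Rote [13] for sandwich algorithms in one variable, and Katscher, Novak and Petras [10] and Bonito et al. [3] for several variables. Mirebeau and Cohen [11] show that greedy bisection adapts optimally to a C² function of two variables with definite Hessian, but only beyond a number of triangles that can be arbitrarily large, depending on the function. Eisner and Severance [7] and Dobkin, Edelsbrunner and Yap [6] reconstruct polyhedral objects exactly, at a cost governed by their full complexity. Guarantees for individual functions of one variable are given in [8, 14].

The closest work is that of Daskalakis, Diakonikolas and Yannakakis [5], on plane convex curves probed by linear optimization. For the Hausdorff distance, they show that the chord algorithm has competitive ratio of order log(1/ε)/log log(1/ε), and that every algorithm has ratio Ω(log log(1/ε)). Their oracle, error measure and dimension differ from ours. We know of no earlier competitive analysis of the integral error in several variables.

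Our results are as follows.

- In two variables, the best ratio achievable by randomized algorithms that are given ε has order exactly log log(1/ε). The algorithm needs no smoothness or Lipschitz bound, and it reaches the same accuracy as the knots it is compared with.
- In three or more variables, the ratio is at least of order log(1/ε)/log log(1/ε).
- In every dimension d ≥ 2, functions that need a bounded number of knots can be enclosed with O(log log(1/ε)) expected calls, and this order cannot be improved.

Our constants are large, and we do not claim that the computations between oracle calls are efficient. We do not determine the best deterministic ratio for d = 2, or the exact order of the ratio for d ≥ 3.

## 2. Problem definition

Let d ≥ 2 and Ω = [0,1]^d. Let F be the class of concave functions f : Ω → [0,1] that have a supergradient at every point. A call at x returns f(x) and an arbitrary supergradient f′(x), and hence the tangent

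$$T_x(y)=f(x)+f'(x)\cdot(y-x).$$

For a finite set X of knots containing the vertices of Ω, let U be the minimum of the T_x over x ∈ X. Let L be the least concave function that agrees with f on X. The *gap* is ∫(U − L), taken over Ω. Every concave function compatible with the answers lies between L and U. Thus (U + L)/2 approximates f in L₁ to within half the gap.

Let N(f, ε) be the least number of knots for which some choice of supergradients gives a gap of at most ε. An *algorithm* receives ε, chooses knots adaptively and possibly at random, and may stop only when the gap is at most ε. It therefore makes at least N(f, ε) calls. The optimal competitive ratio is

$$\mathcal R_d(\varepsilon)=\inf_{\text{algorithms}}\ \sup_{f\in F}\ \frac{\mathbb E[\text{number of calls}]}{N(f,\varepsilon)},$$

where the supremum also covers the oracle's choice of supergradients.

Throughout, C and c are positive constants that depend only on d and may change from line to line.

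**Theorem 1.** *There is a randomized algorithm with the following property. Let 0 < ε ≤ 1/16 and f ∈ F, and suppose that the concave interpolant L\* of some n knots satisfies ∫(f − L\*) ≤ ε. Then, without knowing n, the algorithm reaches a gap of at most ε after an expected number of calls not exceeding*

$$C\,n\log\log(1/\varepsilon)\quad\text{if } d=2,\qquad\quad C\,n^{(d+1)(d+2)}\log\log(1/\varepsilon)\quad\text{if } d\ge 3 .$$

Since f ≤ U, the hypothesis holds with n = N(f, ε). The next result shows that the factor log log(1/ε) may have to be paid for each knot.

**Theorem 2.** *Let d ≥ 2, let ε be small enough, and let n be an integer with 1 ≤ n ≤ ε^{−1/4}. For every algorithm there are a function f ∈ F with N(f, ε) ≤ Cn, and an oracle for f, on which the expected number of calls is at least cn log log(1/ε).*

Together, these two theorems give our main result:

$$\mathcal R_2(\varepsilon)=\Theta\big(\log\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

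It does not extend to higher dimensions.

**Theorem 3.** *If d ≥ 3 and ε is small enough, then*

$$\mathcal R_d(\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

## 3. Proof of Theorem 1

The algorithm works in stages. At the start of a stage, nearly all of the gap lies between two simple polyhedral functions that enclose a volume of at most ρε. The stage replaces ρ by ρ^{7/8} without increasing the number of pieces allowed to these two functions. For d = 2 it costs O(n) expected calls.

Put D = d + 1, and write [g] = {(x,t) : x ∈ Ω, t ≤ g(x)} for the hypograph of g. Let 𝒫_m be the set of minima of at most m affine functions. The letters U and L always denote the current bounds.

To *probe* a point (x,t) means to call the oracle at x. Afterwards the point belongs to [L] if it lies in [f], and it is outside [U] otherwise.

We use John's theorem: a convex body in ℝ^D contains an ellipsoid whose dilate by the factor D about its centre contains the body. We also use the following bound, obtained by comparison with a cone. If g ≥ 0 is concave on a d-simplex V, then

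$$|V|\,\max_V g\le D\int_V g. \tag{1}$$

### 3.1. Three geometric lemmas

Set ν = 1 if d = 2, and ν = d + 2 otherwise.

**Lemma 1.** *If g₁, g₂ ∈ 𝒫_m, then up to a null set, [g₂] ∖ [g₁] is a union of at most Cm^ν simplices contained in [g₂], with disjoint interiors.*

*Proof.* Let d = 2. Chazelle and Shouraboura [4] proved that the region between two nested convex polytopes in ℝ³, with O(m) vertices in all, can be partitioned into O(m) tetrahedra if additional vertices are allowed. Apply this to [min(g₁,g₂)] ⊂ [g₂], both truncated by a low horizontal plane. If the boundaries touch, shrink the inner polytope slightly and pass to a convergent subsequence of partitions.

Let d ≥ 3. Split the set according to the affine piece of g₁ that attains the minimum. This gives at most m convex polytopes with O(m) facets each. A complete flag of faces is determined by a sequence of D facets, so each barycentric subdivision has O(m^D) simplices. ∎

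Let Δ be a simplex with vertices p₀, …, p_D, let λ > 1, and let k be a positive integer. For e ∈ {1, …, k}^{D+1}, define a *box* of Δ by

$$\Big\{\ \sum_i w_ip_i\Big/\sum_i w_i\ :\ \lambda^{-e_i}\le w_i\le\lambda^{1-e_i}\ \text{ for all } i\ \Big\}.$$

Its *corners* are the points obtained when every w_i takes an extreme value.

**Lemma 2.** *Each box is the convex hull of its corners. The boxes cover all of Δ except a fraction at most Cλ^{−k} of its volume. If φ is affine and nonnegative on Δ, then φ(z) ≤ λ²φ(z′) whenever z and z′ lie in the same box.*

*Proof.* Each admissible vector w is a convex combination of the extreme ones, which gives the first claim. The boxes cover every point whose barycentric coordinates are all at least λ^{−k}. A given coordinate is smaller than this on a fraction at most Dλ^{−k} of Δ. Finally, φ equals Σw_iφ(p_i)/Σw_i, and within a box both the numerator and the denominator vary by a factor of at most λ. ∎

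The third lemma is a version of the economic cap covering argument (see Bárány and Larman [2]). Its constant does not depend on the number of caps.

**Lemma 3.** *Let u be continuous and concave. Let g = min_j a_j ≤ u, where the a_j are finitely many affine functions with H_j := max_Ω(u − a_j) ≥ 0. For μ ≥ 1, put g_μ = min_j (a_j − (μ − 1)H_j). Then*

$$\int(u-g_\mu)\le C\mu^D\int(u-g).$$

*Proof.* Indices with H_j = 0 contribute no volume, so we ignore them. The affine function

$$h_j(x,t)=\big(a_j(x)+H_j-t\big)/H_j$$

is nonnegative on [u] and vanishes at some point p_j ∈ [u]. Let K_j(μ) = [u] ∩ {h_j ≤ μ}. The union of the caps K_j(μ) has volume ∫(u − g_μ). The homothety with centre p_j and ratio 1/μ maps K_j(μ) into K_j(1). Hence |K_j(μ)| ≤ μ^D|K_j(1)|.

Let E_j be a John ellipsoid of K_j(1), with centre z_j. Let E_j′ be the concentric ellipsoid of half the size. Choose a maximal set I of indices for which the E_i′ are pairwise disjoint.

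For any j, the set E_j′ meets some E_i′ with i ∈ I, at a point z. Since h_i ≥ 0 on E_j, we have h_i(z_j) ≤ 2h_i(z) ≤ 2. For the same reason, h_i ≤ (D+1)h_i(z_j) ≤ 2(D+1) on K_j(1). The homothety above and the inequality h_i(p_j) ≥ 0 now give h_i ≤ 2(D+1)μ on K_j(μ). Consequently

$$\Big|\bigcup_jK_j(\mu)\Big|\le\sum_{i\in I}\big|K_i\big(2(D+1)\mu\big)\big|\le C\mu^D\sum_{i\in I}|E_i'|\le C\mu^D\Big|\bigcup_jK_j(1)\Big|.\qquad∎$$

### 3.2. The invariant

Triangulate Ω, with vertices among the n knots, so that L\* is affine on each simplex. The number m\* of simplices is at most 2n if d = 2, and at most n^{d+1} in general. For a simplex V, let a_V be the affine function that equals L\* on V, and let e_V = max_V(f − L\*). Then L\* = min_V a_V, and (1) gives

$$\sum_V|V|\,e_V\le D\varepsilon. \tag{2}$$

These objects are used only in the analysis. Until Section 3.5, we assume that the algorithm has been given an integer m ≥ m\*.

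Call a pair (u, r) *ρ-good* if u is the minimum of at most m tangents already obtained, r ∈ 𝒫_m, and

$$\int(u-r)^+\le\rho\,\varepsilon,\qquad\int(r-L)^+\le\rho^{-1/2}\varepsilon. \tag{3}$$

This property can be checked from the data, and further calls preserve it. We do not require r ≤ f.

A stage starts from a ρ-good pair with ρ ≥ ρ₀, where ρ₀ is a large constant. It uses the parameters

$$\lambda=\rho^{1/(20D)},\qquad k=40D,\qquad\text{so that }\ \lambda^k=\rho^2 .$$

In particular, the number of boxes in a simplex does not depend on ρ.

### 3.3. Improving the upper bound

Put w = λ^{3D}ρ^{1/2}ε/m. Repeat the following three steps as long as there is an affine function a ≥ L with ∫(U − a)⁺ > w.

1. Let H = max_Ω(U − a) and B = {(x,t) ∈ [U] : t ≥ a(x) + (1 − λ^{−3})H}.
2. Take coordinates in which a John ellipsoid of B is the unit ball. Probe the vertices of a regular simplex inscribed in the concentric sphere of radius 1/2.
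3. Probe a uniformly random point of B.

When the loop ends, choose at most m known tangents whose minimum u′ has the smallest integral.

The analysis of Step 3 uses an idea from adaptive sampling for clustering [1]: a random point has a constant chance of settling, once and for all, one part of the optimal solution.

**Lemma 4.** *The expected number of iterations is at most Cm^ν, and*

$$\int(u'-L^*)\le C\rho^{13/20}\varepsilon. \tag{4}$$

*Proof.* The convex body B lies in the current set [U] ∖ [L]. It contains a copy of the cap {a ≤ t ≤ U} scaled by λ^{−3}, so

$$|B|\ge\rho^{1/2}\varepsilon/m. \tag{5}$$

*Zones.* We fix at most Cm^ν sets, called zones, at the start of the stage. The *inner zones* are the boxes of the simplices that Lemma 1 gives for [L\*] ∖ [r]. Next, put η = ρ^{−1/2}, and let V° consist of the points of V whose barycentric coordinates are all at least η. The *outer zone* of V is

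$$\{(x,t):\ x\in V^\circ,\ \ t>L^*(x)+e_V/\eta\}.$$

We claim that the random point falls in each zone at most once.

Suppose it falls at z in an inner zone. Then z ∈ [f], so z ∈ [L] from then on. In any later iteration, consider the affine function φ = a + H − t. It is nonnegative on [U], and hence on the simplex containing the zone. It is at least H at z, and at most λ^{−3}H on B. By Lemma 2, B misses the zone.

Suppose it falls at (x,t) in the outer zone of V. The function T_x − a_V is affine and nonnegative on V, and it is at most e_V at x. It is therefore at most e_V/η at each vertex of V. From then on U ≤ L\* + e_V/η on V, so [U] misses the zone. This proves the claim.

*The exceptional set.* Let Z be the set of points of [u] ∖ [L], at the start of the stage, that lie in no zone. We bound its volume in three parts.

- The points with t ≤ r(x) have volume at most ε, by (3).
- The points with r(x) < t ≤ L\*(x) have volume at most Cρ^{−2}∫(L\* − r)⁺ ≤ Cε, by Lemma 2 and (3).
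- The remaining points have t > L\*(x). Those above some V° have volume at most Dε/η, by (2). Since |V ∖ V°| ≤ Cη|V|, inequality (1) bounds the volume of the others by Cη∫(u − L\*).

Moreover, ∫(u − L\*) ≤ ∫(u − L) + ε ≤ 3ρε. Hence

$$|Z|\le C\rho^{1/2}\varepsilon. \tag{6}$$

*Counting iterations.* Step 2 removes from [U] ∖ [L] at least a fixed fraction c₀ of B. Indeed, if all its points lie in [f], their simplex enters [L]. Otherwise an open half-space containing one of them leaves [U], and that half-space contains half of the ball of radius 1/2 about the point.

If |B ∩ Z| ≥ (1 − c₀/2)|B|, the iteration thus removes from [U] ∖ [L] a part of Z of volume at least c₀|B|/2. By (5) and (6), this happens at most Cm times. In every other iteration, the random point falls in a zone with conditional probability at least c₀/2. By the claim, the expected number of these iterations is at most Cm^ν.

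*Accuracy.* Let x_V be the centroid of V, and let T be any tangent of f at x_V. Since T ≥ L, we have ∫(U − T)⁺ ≤ w when the loop ends. Therefore

$$\int_V(U-L^*)\le w+\int_V(T-a_V)\le w+|V|e_V .$$

Now let S_V be a known tangent that attains U at x_V. By (1),

$$\int_V(S_V-L^*)=|V|\,(U-L^*)(x_V)\le D\,(w+|V|e_V).$$

The function min_V S_V is a candidate for u′. Summing over V and using (2), we get ∫(u′ − L\*) ≤ D(mw + Dε). Since mw = ρ^{13/20}ε, this is (4). ∎

### 3.4. Improving the lower bound

Decompose [u′] ∖ [r] by Lemma 1, and probe all corners of all boxes of the resulting simplices. This takes at most Cm^ν calls.

**Lemma 5.** *If ρ₀ is large enough, there is now an r′ ∈ 𝒫_m such that (u′, r′) is ρ^{7/8}-good.*

*Proof.* Let H_V = max_Ω(u′ − a_V) ≥ 0, and put

$$r'=\min_V\big(a_V-(\lambda^2-1)H_V\big)\ \le\ L^*\le u' .$$

By Lemma 3 and (4),

$$\int(u'-r')\le C\lambda^{2D}\rho^{13/20}\varepsilon=C\rho^{3/4}\varepsilon .$$

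Let z ∈ [r′] lie in one of the boxes. For each V, the affine function φ_V = a_V + H_V − t is nonnegative on [u′] and satisfies φ_V(z) ≥ λ²H_V. By Lemma 2, φ_V ≥ H_V at every corner of the box, which means that t ≤ a_V(x) there. This holds for all V, so the corners lie in [L\*] ⊂ [f]. They have been probed, and hence z ∈ [L] by convexity.

Up to a null set, a point of [r′] ∖ [L] therefore lies either in [r] ∖ [L] or in the part of a simplex not covered by its boxes. The simplices have total volume

$$\int(u'-r)^+\le\int(u'-L^*)+\int(u-r)^+\le C\rho\,\varepsilon .$$

Lemma 2 and (3) give ∫(r′ − L)⁺ ≤ (ρ^{−1/2} + Cρ^{−1})ε.

For large ρ we have Cρ^{3/4} < ρ^{7/8} and ρ^{−1/2} + Cρ^{−1} < ρ^{−7/16}. ∎

The algorithm does not know this particular r′. It takes any r′ ∈ 𝒫_m for which (u′, r′) is ρ^{7/8}-good, which requires no calls. This ends the stage. Because the relevant inequalities are strict, both a and r′ can be taken from a fixed enumeration of functions with rational coefficients, so the choices are measurable.

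### 3.5. Start, finish, and the choice of m

Begin by calling the oracle at the vertices and the centre of Ω. Let u be the tangent at the centre, and let r = 0. Then u ≥ 0, ∫u ≤ 1 and L ≥ 0. So (u, r) is ρ-good for ρ = max(1/ε, ρ₀).

Perform stages until ρ < ρ₀. There are at most C log log(1/ε) of them. At the end ρ ≥ ρ₀^{7/8} ≥ 4, so

$$\int(u-r)^+\le\rho_0\,\varepsilon,\qquad\int(r-L)^+\le\varepsilon/2 .$$

Decompose [u] ∖ [r] by Lemma 1. In each simplex Δ, probe all points whose barycentric coordinates are multiples of 1/q, where q is an integer. The convex sets Δ ∩ [U] and Δ ∩ [L] then contain the same grid points.

The volume of a convex subset of the standard simplex differs by at most C/q from q^{−D} times its number of grid points, because only grid cubes meeting its boundary contribute to the difference. Hence the volumes of Δ ∩ [U] and Δ ∩ [L] differ by at most C|Δ|/q. The gap is now at most ε/2 + Cρ₀ε/q. This is at most ε for a suitable constant q.

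We have shown that a run with m ≥ m\* reaches a gap of at most ε after an expected number of calls not exceeding C₁m^ν log log(1/ε), for some constant C₁.

Finally, perform fresh runs with m = 1, 2, 4, …, and stop as soon as the gap is at most ε. Abandon a run if no suitable r′ exists, if it ends with a larger gap, or if it exceeds 2^{ν+1}C₁m^ν log log(1/ε) calls. By Markov's inequality, a run with m ≥ m\* is abandoned with conditional probability at most 2^{−ν−1}. The budgets grow by the factor 2^ν. The expected total is therefore at most C(m\*)^ν log log(1/ε), which proves Theorem 1. ∎

## 4. Proofs of the lower bounds

It is enough to prove Theorem 2 for d = 2 and Theorem 3 for d = 3. In higher dimensions, let the functions be independent of the additional variables. Repeating the knots at the vertices of the additional cube multiplies their number by a constant. Conversely, a set of calls gives bounds no tighter than its projection does.

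### 4.1. Proof of Theorem 2

We hide n small triangles of equal area and unknown shape, and force a binary search for each shape. A search among scales also underlies the lower bound in [5].

*The functions.* Put

$$J=\big\lfloor\sqrt{\log(1/\varepsilon)}\big\rfloor,\quad \omega=4J,\quad s=\frac1{n+1},\quad \theta=\frac{s}{2\omega^J},\quad h=\frac{s\theta}2,\quad \mu=h\theta^2\omega^{J+1}.$$

Let g(y) be the piecewise linear interpolant of 1 − y²/2 at the points y_i = is, for 0 ≤ i ≤ n + 1. Let ℓ_i be its affine piece on [y_i, y_{i+1}]. The slope of g drops by s at each breakpoint.

For 1 ≤ j ≤ J, define the convex functions

$$w_j(\sigma)=\max_{1\le p\le j}\Big(1-\frac p{4J}-\frac\sigma{\omega^p}\Big),\qquad G_j(\sigma,\tau)=w_j(\sigma)+w_{J+1-j}(\tau)-1 .$$

Each vector (j₁, …, j_n) ∈ {1, …, J}ⁿ defines a function in F by

$$f(x,y)=\min\Big\{g(y),\ \min_{1\le i\le n}\Big[\ell_i(y)-h\,G_{j_i}\Big(\frac x\theta,\frac{y-y_i}\theta\Big)\Big]\Big\}.$$

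We prove the theorem with accuracy 2nμ. This suffices because, for small ε,

$$2n\mu\ge n^{-3}\omega^{-2J}\ge\varepsilon,$$

so all the functions can be multiplied by ε/(2nμ).

For the i-th term, write j = j_i, σ = x/θ and τ = (y − y_i)/θ. If τ ≥ 0, then G_j < 1 − σ/ω^j − τ/ω^{J+1−j}. If τ < 0, then G_j < 1 − σ/ω^j + |τ| and ℓ_i − g ≥ 2h|τ|. So this term can be smaller than g only in the triangle with vertices

$$(\sigma,\tau)=(0,-1),\quad(\omega^j,0),\quad(0,\omega^{J+1-j}),$$

and not at those vertices. Triangles with different i lie in disjoint horizontal bands.

*Few knots suffice.* Take the corners of Ω, the vertices of the triangles, the points (1, y_i), and the points (3/4, y_i + s/2) for 0 ≤ i ≤ n. These are 5n + 5 knots. They give U ≤ g everywhere, and L = g outside the triangles.

On the i-th triangle, the convex function ℓ_i − L is at most 2h, since this holds at the vertices. The triangle has area at most θ²ω^{J+1}. Hence the gap is at most 2nμ.

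*A call has at most five possible answers.* Where f = g, let the oracle return a fixed supergradient of g. Elsewhere, let it use the smallest maximizing indices in the two terms of G_j.

In the definition of w_J, term p + 1 exceeds term p exactly when σ > ω^p/(ω − 1). These thresholds increase with p. If p(σ) is the smallest maximizing index for w_J, the one for w_j is therefore min(j, p(σ)).

If j ≤ p(σ) − 2, then σ > ω^j and the point is outside the triangle. So the oracle can use only the indices p(σ) − 1 and p(σ). The same holds for τ. At a given point there are thus at most 1 + 4 answers over the whole family.

*A small gap leaves few candidates.* For each i and j, consider the rectangle

$$\omega^j/16\le\sigma\le\omega^j/8,\qquad 0\le\tau\le\omega^{J+1-j}/8 .$$

These rectangles are disjoint, and each has area θ²ω^{J+1}/128. On the rectangle, f ≤ g − h/4 if j_i = j, and f = g if j_i < j.

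Suppose that k_i values of j_i occur among the functions compatible with the answers. Each such value except the smallest then contributes at least μ/512 to the gap. A gap of at most 2nμ forces Σk_i ≤ 1025n. By the inequality of arithmetic and geometric means, at most 1025ⁿ functions remain compatible.

A deterministic algorithm can therefore stop within q calls on at most 5^q·1025ⁿ of the Jⁿ functions. For q = ⌊(n/2) log₅(J/1025)⌋ and small ε, this is at most half of them. Its average number of calls over the family is then at least q/2 ≥ cn log log(1/ε). Averaging over the random choices extends the bound to randomized algorithms. ∎

### 4.2. Proof of Theorem 3

We construct a function with a two-dimensional ridge. A knot exactly on the ridge is useful at logarithmically many scales at once. We blunt the ridge except near a hidden random set, so that almost every knot the algorithm finds is useful at few scales.

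We work on [−1,2]² × [−6,6], with values in [−11, 0]. An affine normalization changes gaps only by a constant factor.

*The functions.* Let f₀(x,y,z) = min(−x², −y² − z). Describe a point (x,y,z,t) by x, y and its two *depths*

$$\xi=-x^2-t,\qquad \zeta=-y^2-z-t .$$

This change of variables preserves volume, and [f₀] is given by ξ ≥ 0, ζ ≥ 0. For a rectangle R with centre (x_R, y_R) and side lengths α, β, put

$$\psi_R=\frac{(x-x_R)^2+\xi}{\alpha^2}+\frac{(y-y_R)^2+\zeta}{\beta^2}.$$

This is an affine function of (x,y,z,t), and it decreases in t.

Let M be large, and let K be a constant to be fixed below. Choose an integer a with A := 2^{−a} ∈ [K/M, 2K/M). Let κ = 2^{−b}, where b is the least positive integer such that κ²a²MA ≤ 1. Thus b = O(log log M).

- A *large* rectangle is a dyadic rectangle in [1/4, 3/4]² with area A and both sides at most 1/16. There are a − 7 shapes, and (a − 7)/(4A) large rectangles in all.
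- A *small* rectangle is a dyadic rectangle in [0,1]² whose sides are κ times those of a large one.

Draw a Poisson process of intensity M on [−2,3]², and call its points *sites*. A small rectangle is *free* if the concentric rectangle with doubled sides contains no site. Define f by

$$[f]=[f_0]\cap\bigcap_{R\text{ free}}\{\psi_R\ge1\}.$$

The constraint of a free rectangle with sides α, β removes only points that lie over its double and have ξ < α² and ζ < β². Let the oracle return the gradient of the first active piece of f, in a fixed order.

*Few knots suffice.* Move each site to its nearest point (x_i, y_i) in [−1,2]². Over these points f = f₀. Take the following knots:

- the vertices of the domain;
- the points (x_i, y_i, z) with z ∈ {−6, x_i² − y_i², 6};
- the points (x, 0, −6) and (0, y, 6), with x and y on a grid of mesh at most 1/M having O(M) points.

The gradients of the two pieces of f₀ at the last group give U ≤ f₀ + M^{−2}.

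Consider a point of [f₀] with depths ξ, ζ, and put ξ̄ = min(ξ,1), ζ̄ = min(ζ,1). There are four rectangles with sides √ξ̄ and √ζ̄ that have a corner at (x,y). Suppose each contains a site. The moved sites stay in these rectangles, so (x,y) is a convex combination of them. The variances of this combination in x and y are at most ξ and ζ.

Apply the same weights to the graph points at each of the three levels of z. This gives three points of [L] over (x,y). The one at z = −6 has first depth at most ξ. The one at z = 6 has second depth at most ζ. The middle one satisfies both bounds. For fixed (x,y), the depths are affine in (z,t) and decrease in t. Interpolating in z therefore shows that the given point lies in [L].

The point is thus outside [L] with probability at most 4 exp(−M√(ξ̄ζ̄)). Since L ≥ −11, only bounded depths matter, and

$$\mathbb E\int(f_0-L)\le C\int_0^C\!\!\int_0^C e^{-M\sqrt{\bar\xi\bar\zeta}}\,d\xi\,d\zeta\le CM^{-2}\log M .$$

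By Markov's inequality, there is an absolute constant C₂, independent of K, such that with probability at least 3/4,

$$N(f,\varepsilon)\le C_2M,\qquad\text{where }\ \varepsilon=C_2M^{-2}\log M. \tag{7}$$

Every small ε has this form for some real M.

*Half of the large rectangles must be hit.* Say that a call *hits* a large rectangle R if its point on the graph of f satisfies ψ_R ≤ 5. If no call hits R, then ψ_R > 5 on [L].

For R with sides α, β, consider the set

$$(x,y)\in R,\qquad\alpha^2<\xi<2\alpha^2,\qquad\beta^2<\zeta<2\beta^2 .$$

It has volume A³, and ψ_R ≤ 5 on it. It lies in [f], because ξζ > A² there, while removed points have ξζ < κ⁴A². These sets have disjoint interiors for different R.

If at most half of the large rectangles are hit, the gap is therefore at least (a − 7)A²/8. Take K = 4√C₂. Then this bound exceeds ε for large M. So the algorithm must hit at least cM log M large rectangles before it can stop.

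*Calls hit few rectangles.* When a call is made over (x,y), expose all sites in the doubles of small rectangles that contain (x,y). These sites determine the answer. The area exposed by one call is at most Caκ²A, and on the unexposed region the process is still Poisson. The number X of sites exposed by q calls therefore satisfies

$$\mathbb E X\le Cq\,Ma\kappa^2A\le Cq/a .$$

A call hits at most 25 large rectangles of each shape. Suppose it hits one with sides α, β. Then (x,y) lies in [0,1]², and hence in a small rectangle with sides κα, κβ. There are two cases.

- The small rectangle is free. Then the depths of the graph point satisfy κ²/2 ≤ ξ/α² + ζ/β² ≤ 5. One of the two terms lies in [κ²/4, 5]. For a given call, this is possible for only O(b) shapes.
- The small rectangle is not free. Then an exposed site lies within 5α and 5β of the centre of the large rectangle, in the two coordinates. A given site is this close to only O(a) large rectangles.

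The first q calls thus hit at most C(qb + aX) large rectangles. The expectation of this number is at most Cq log log M.

Suppose now that an algorithm has competitive ratio Q, and put q = ⌈3QC₂M⌉. By (7) and Markov's inequality, it stops within q calls with probability at least 1/2. Comparing the two counts of hits gives

$$c\,M\log M\le C\,QM\log\log M .$$

Since log M and log(1/ε) have the same order, Theorem 3 follows. ∎

## References

1. A. Aggarwal, A. Deshpande and R. Kannan. Adaptive sampling for k-means clustering. APPROX–RANDOM, Lecture Notes in Computer Science **5687** (2009), 15–28.
2. I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika **35** (1988), 274–291.
3. A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190 (2026).
4. B. Chazelle and N. Shouraboura. Bounds on the size of tetrahedralizations. Discrete & Computational Geometry **14** (1995), 429–444.
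5. C. Daskalakis, I. Diakonikolas and M. Yannakakis. How good is the Chord algorithm? SODA (2010), 978–991. Full version: arXiv:1309.7084.
6. D. Dobkin, H. Edelsbrunner and C. K. Yap. Probing convex polytopes. STOC (1986), 424–432.
7. M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. Journal of the ACM **23** (1976), 619–635.
8. P. Gaillard, S. Gerchinovitz and É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530 (2023).
9. J. Guérin, P. Marcotte and G. Savard. An optimal adaptive algorithm for the approximation of concave functions. Mathematical Programming **107** (2006), 357–366.
10. C. Katscher, E. Novak and K. Petras. Quadrature formulas for multivariate convex functions. Journal of Complexity **12** (1996), 5–16.
11. J.-M. Mirebeau and A. Cohen. Greedy bisection generates optimally adapted triangulations. arXiv:1101.1452 (2011).
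12. E. Novak. Quadrature formulas for convex classes of functions. International Series of Numerical Mathematics **112**, Birkhäuser (1993), 283–296.
13. G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48** (1992), 337–361.
14. M. Simchowitz, K. Jamieson, J. W. Suchow and T. L. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523 (2018).
15. G. Sonnevend. Optimal passive and sequential algorithms for the approximation of convex functions in L_p[0,1]^s, p = 1, ∞. Constructive Function Theory '81, Sofia (1983).
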